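\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EAO}{\operatorname{EAO}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bpi}{{\boldsymbol{\pi}}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\interp}{\noindent\textbf{Interpretation.} }

\title{Exact Off-policy Transport and the Limits of Consistency in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under interference, the average outcome under one Bernoulli policy must often be estimated from an experiment run under another. Loomba and Eckles proved that weighted estimators are consistent when $B(D+1)=o(n)$. Here $D$ counts overlapping influence sets, and $B$ is a second moment that is exponential in their size when local interference is unrestricted. We replace this sufficient condition by a characterization. Call the influence sets $\kappa$-spread if every set of $v$ units is contained in at most a fraction $\kappa^{-v}$ of them. If the treatment odds of the two policies differ by a factor of at most $K\le\kappa$, we show that there are nonnegative weights, summing to one, that are exactly unbiased and give variance at most $3KM^2/\kappa$ for outcomes bounded by $M$. This holds even if almost all pairs of influence sets overlap. It follows from a general variance bound that contains the Loomba--Eckles bound as a special case. Together with a lower bound for all estimators, it shows that a sequence of networks permits consistent estimation between all interior policies if and only if, for every $\kappa$, it is $\kappa$-spread after $o(n)$ units are discarded. When each treatment affects $n^{o(1)}$ units, we also find the exact critical spread for each pair of homogeneous policies. An example shows that the new weights can be rate-optimal where inverse-probability, truncated, and self-normalized weights are all inconsistent.
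\end{abstract}

\section{Introduction}\label{sec:intro}

When one unit's treatment can change another's outcome, causal estimands are usually indexed by a treatment policy \cite{savje,chin}. A basic example is the expected average outcome (EAO) under a policy that treats units independently with given probabilities. An experiment realizes one assignment from one design policy $\bpi$. To evaluate a target policy $\bpi'$, the analyst must transport what was observed to a different assignment distribution.

Loomba and Eckles \cite{le} do this by weighting each outcome with a projection of the likelihood ratio onto a Fourier subspace. Their consistency theorem \cite[Theorem 5.1]{le} concerns an average of $n$ summands, each depending on the treatments in an influence set $\Gamma_i$. If each summand has second moment at most $B$, and each influence set meets at most $D$ others, the variance is at most
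\begin{equation}\label{eq:le}
B(D+1)/n.
\end{equation}
For bounded outcomes with arbitrary interactions among $s$ treatments, and a shift in treatment probability from $p$ to $q$, this gives consistency when
\begin{equation}\label{eq:lecond}
(1+c)^s(D+1)=o(n),\qquad c\triangleq\frac{(q-p)^2}{p(1-p)}.
\end{equation}
Bounds built from weight size and overlap also appear for low-order models \cite{cortez} and for general allocation policies \cite{kar}. Recent minimax theory \cite{khs,ka} addresses contrasts between fixed exposures. These results do not determine which networks allow a stochastic policy to be evaluated from a Bernoulli experiment.

We answer this question in terms of the \emph{spread} of the influence sets, a notion from the study of thresholds in random structures \cite{talagrand,alwz,fknp}. Our estimator first looks at the whole assignment and then selects units from it. The selection can be arranged so that the chosen units and their outcomes have exactly the law of a random sample from an experiment run under the target policy. Averaging over the selection gives the weights. Unbiased weights that depend on the whole assignment have been considered before \cite{sussman}. The issue here is whether they can also be nonnegative, normalized, and precise.

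We make three contributions. First, we prove that exact selection is possible under a spread condition, and we give a nearly matching converse. Second, we derive a variance bound that contains \eqref{eq:le}, along with finite-sample confidence intervals. Third, we bound the minimax risk from both sides on every network. This yields a necessary and sufficient condition for consistency between all interior policies. On sparse networks it also replaces the base $1+c$ in \eqref{eq:lecond} by the optimal one.

The closest mathematical work concerns Talagrand's conjectures on spread measures. Li \cite{li} introduced the idea of averaging a weighted biased Fourier spectrum over a spread set. Fang and Wang \cite{fw} used it to couple a thinned spread set inside a Bernoulli sample, and Park and Talagrand \cite{pt} present a second-moment proof of a related projection inequality. We use their idea. The coupling in \cite{fw} gives containment, whereas an unrestricted outcome requires every treatment and every non-treatment in its influence set to match. We obtain this exact matching by enlarging the treatment alphabet and applying the compression method of Alon and Frankl \cite{alon,frankl}.

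Sec.~\ref{sec:setup} gives the setup. Secs.~\ref{sec:selection} through \ref{sec:limits} state the three results, and Sec.~\ref{sec:example} gives an illustration. Proofs are in Appendix~\ref{app:proofs}, apart from the underlying projection inequality, which is proved in Appendix~\ref{app:projection}.

\section{Setup and the spread of influence sets}\label{sec:setup}

There are $n$ units. Under a policy $\bpi$, the coordinates of $\bZ\in\{0,1\}^n$ are independent with $\PP_\bpi(Z_j=1)=\pi_j$. Policies lie in $(0,1)^n$ unless stated otherwise, and a scalar $p$ denotes the homogeneous policy. Unit $i$ has a known influence set $\Gamma_i\subseteq[n]$ and a fixed outcome function $y_i$ that depends on $\bz$ only through $\bz_{\Gamma_i}$. We observe $\bZ\sim\PP_\bpi$ and $Y_i=y_i(\bZ)$. The main target is
\[
\EAO(\bpi')\triangleq\frac1n\sum_{i=1}^n\EE_{\bpi'}[Y_i].
\]

For $V\subseteq[n]$, define the fraction of units influenced by all of $V$, and from it the load $\lambda$:
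\[
\rho(V)\triangleq\frac1n\bigl|\{i: V\subseteq\Gamma_i\}\bigr|,\qquad
\lambda\triangleq\max_{j}\rho(\{j\}).
\]
Influence sets that contain a common unit overlap pairwise, so $\lambda\le(D+1)/n$. Write $s\triangleq\max_i|\Gamma_i|$. For $\kappa\ge1$, the network is \emph{$\kappa$-spread} if
\[
\rho(V)\le\kappa^{-|V|}\qquad\text{for every }V\subseteq[n].
\]
We measure the policy shift by odds ratios:
\[
K_j\triangleq\max\left\{\frac{\pi_j'(1-\pi_j)}{\pi_j(1-\pi_j')},\ \frac{\pi_j(1-\pi_j')}{\pi_j'(1-\pi_j)}\right\},\qquad
K_V\triangleq\prod_{j\in V}K_j,\qquad K\triangleq\max_jK_j.
\]

\section{Exact transport by selection}\label{sec:selection}

Let $(U_a)_{a\in\mathcal A}$ be a finite family of subsets of $[n]$, and let $\nu$ be a probability distribution on $\mathcal A$. A \emph{selection rule} observes $\bZ\sim\PP_\bpi$ and, using additional randomness, returns an index $A\in\mathcal A$. Call the rule \emph{exact} if
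\begin{equation}\label{eq:exact}
\PP(A=a,\ \bZ_{U_a}=u)=\nu(a)\,\PP_{\bpi'}(\bZ_{U_a}=u)
\qquad\text{for all }a\in\mathcal A,\ u\in\{0,1\}^{U_a}.
\end{equation}

\begin{proposition}[Exact selection]\label{prop:selection}
An exact selection rule exists if
\begin{equation}\label{eq:oddsspread}
\nu\{a:V\subseteq U_a\}\le 1/K_V\qquad\text{for every }V\subseteq[n].
\end{equation}
Conversely, if an exact rule exists, then \eqref{eq:oddsspread} holds with each $K_j$ replaced by
$L_j\triangleq\max\{\pi_j'/\pi_j,\ (1-\pi_j')/(1-\pi_j)\}$.
\end{proposition}

\interp The selected index has its prescribed law, and the treatments on the selected set follow the target policy, although the assignment was drawn from the design policy. Nothing is lost as the sets $U_a$ grow. For a homogeneous shift with $p<q\le1/2$ we have $L_j\le K_j\le2L_j$, so the spread required is determined within a factor of two.

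\section{Efficiency under spread interference}\label{sec:efficiency}

We apply Proposition~\ref{prop:selection} to several units at once. Let $I_1,I_2,\dots$ be independent and uniform on $[n]$. Call a positive integer $k$ \emph{admissible} for $(\bpi,\bpi')$ if
\begin{equation}\label{eq:admissible}
\PP(V\subseteq\Gamma_{I_1}\cup\dots\cup\Gamma_{I_k})\le1/K_V\qquad\text{for every }V\subseteq[n].
\end{equation}
Let $\theta_1,\dots,\theta_n$ be real functions of the assignment, with $\theta_i$ depending only on $\bz_{\Gamma_i}$. Define
\[
\theta\triangleq\frac1n\sum_{i=1}^n\EE_{\bpi'}[\theta_i(\bZ)],\qquad
B'\triangleq\frac1n\sum_{i=1}^n\EE_{\bpi'}[\theta_i(\bZ)^2].
\]

\begin{theorem}[Unbiased transport with convex weights]\label{thm:main}
Let $k$ be admissible. There are weights $\omega_i(\bz)\ge0$ with $\sum_i\omega_i(\bz)=1$, depending only on $k$, the influence sets, and the two policies, such that for all $\theta_1,\dots,\theta_n$ as above the estimator $\widehat\theta\triangleq\sum_i\omega_i(\bZ)\theta_i(\bZ)$ satisfies
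\begin{equation}\label{eq:main}
\EE_\bpi[\widehat\theta\,]=\theta,\qquad
\Var_\bpi(\widehat\theta\,)\le B'\left(\frac1k+\lambda\right).
\end{equation}
If $|\theta_i|\le M$ for all $i$, then for every $x>0$,
\begin{equation}\label{eq:tail}
\PP_\bpi\bigl(|\widehat\theta-\theta|\ge x\bigr)\le2\exp\left(-\frac{x^2}{2M^2(1/k+\lambda)}\right).
\end{equation}
When $\bpi'=\bpi$, these conclusions hold with $\omega_i=1/n$ and with $1/k$ replaced by $0$.
\end{theorem}

\interp With $\theta_i=y_i$, the estimator is a convex combination of observed outcomes that is unbiased for $\EAO(\bpi')$. The moment $B'$ is then at most $M^2$, since it contains no likelihood ratio. By \eqref{eq:tail}, the interval $\widehat\theta\pm M\sqrt{2(1/k+\lambda)\log(2/\alpha)}$ has coverage at least $1-\alpha$ at every sample size. The exposure contrasts of \cite{le} are covered by taking $\theta_i=y_i(t_i^+/p_i^+-t_i^-/p_i^-)$, where $t_i^\pm$ are exposure indicators depending on $\bz_{\Gamma_i}$ and $p_i^\pm>0$ are their target probabilities.

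When $\bpi'=\bpi$ and the $\theta_i$ are already-weighted outcomes, \eqref{eq:main} gives variance at most $B\lambda\le B(D+1)/n$, which recovers \eqref{eq:le}. That special case is the classical variance-drop inequality \cite{mb}, and its tail bound is of the read-$k$ type \cite{finner,glss}. The new content is the case $\bpi'\ne\bpi$. The two methods can also be combined, by selecting to reach an intermediate policy and using spectral weights from there.

\begin{corollary}[Explicit admissible sizes]\label{cor:spread}
On every network, each positive integer $k$ with $k\lambda K^s\le1$ is admissible. On a $\kappa$-spread network, so is each positive integer $k\le\kappa/K$. In particular, if $\kappa\ge K$, the weights in Theorem~\ref{thm:main} can be chosen so that
\begin{equation}\label{eq:spreadvar}
\Var_\bpi(\widehat\theta\,)\le 3KB'/\kappa.
\end{equation}
\end{corollary}

\interp The first statement has the same form as \eqref{eq:lecond}, with the larger base $K$. In \eqref{eq:spreadvar}, the policy shift enters through a single factor of $K$, and $D$ does not appear. Large influence sets still need large populations, because a $\kappa$-spread network has $n\ge\kappa^s$. Given the spread, however, their size has no further effect on the bound.

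\section{Necessary and sufficient conditions for consistency}\label{sec:limits}

Fix $M>0$, and define the minimax risk of the given network by
\[
R(\bpi,\bpi')\triangleq\inf_{\widehat\mu}\ \sup_{y}\ \EE_\bpi\bigl[(\widehat\mu-\EAO(\bpi'))^2\bigr].
\]
The infimum is over all estimators based on $(\bZ,Y_1,\dots,Y_n)$. The supremum is over all outcome functions with the given influence sets and $|y_i|\le M$. This is the model called complete local interference in \cite{le}.

A few atypical units can destroy spread while barely affecting the EAO. We therefore define the \emph{spread defect} $\eta(\kappa)$ as the smallest fraction of units whose influence sets must be replaced by $\emptyset$ to make the network $\kappa$-spread. It is nondecreasing in $\kappa$. Write $\KL(q\|p)\triangleq q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. A subscript $n$ indexes a sequence of networks.

\begin{theorem}[Spread characterizes consistency]\label{thm:iff}
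For every network, all policies $\bpi,\bpi'$, and all $\kappa\ge1$,
\begin{equation}\label{eq:upper}
R(\bpi,\bpi')\le M^2\left(\eta(\kappa)^2+\frac{3K}{\kappa}\right).
\end{equation}
For $p\ne q$ in $(0,1)$ there is $C_{pq}>0$, depending only on $p$ and $q$, such that on every network
\begin{equation}\label{eq:lower}
R(p,q)\ge C_{pq}\,M^2\,\eta\bigl(e^{\KL(q\|p)}\bigr)^2.
\end{equation}
Consequently, for any sequence of networks the following are equivalent:
\begin{enumerate}
\item[(i)] $\eta_n(\kappa)\to0$ for every $\kappa\ge1$;
\item[(ii)] for every $\epsilon\in(0,1/2)$, $R_n(\bpi,\bpi')\to0$ uniformly over $\bpi,\bpi'\in[\epsilon,1-\epsilon]^n$;
\item[(iii)] $R_n(p,1/2)\to0$ for every $p\in(0,1)$.
\end{enumerate}
\end{theorem}

\interp Suppose that many units depend on a small collection of treatment sets. The experiment may then fail to produce a target-like pattern on any of those sets, and the relevant outcomes go unobserved. The theorem says that this is the only obstruction to transport between all interior policies. It makes no assumption on degrees, overlap, or symmetry.

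On sparse networks, the spread level in \eqref{eq:lower} is the exact threshold for each pair of policies.

\begin{proposition}[Critical spread in sparse networks]\label{prop:kl}
Fix $p\ne q$ in $(0,1)$, and suppose $\lambda_n\le n^{-1+o(1)}$. Then $R_n(p,q)\to0$ if $\eta_n(\kappa)\to0$ for some $\kappa>e^{\KL(q\|p)}$, and only if $\eta_n(e^{\KL(q\|p)})\to0$.

In particular, suppose all influence sets have size $s_n$. Then $R_n(p,q)\to0$ if $s_n\KL(q\|p)\le(1-\delta)\log n$ for a fixed $\delta\in(0,1)$, while $R_n(p,q)\ge C_{pq}M^2$ if $s_n\KL(q\|p)>\log n$.
\end{proposition}

\interp The hypothesis covers the two examples in \cite{le}, disjoint cliques and $\ell$-hop neighborhoods, whenever degrees are $n^{o(1)}$. Jensen's inequality gives $\KL(q\|p)<\log(1+c)$, so the permitted influence sets are strictly larger than under \eqref{eq:lecond}. For $p=0.5$ and $q=0.6$, the boundary moves from about $25.5\log n$ to about $49.7\log n$, and no estimator can move it further. The upper bound adapts the truncation argument that Chatterjee and Diaconis \cite{cd} gave for importance sampling with independent draws.

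\section{An illustration with overlapping influence sets}\label{sec:example}

Let $m\ge2$, and index $n=m^s$ units by the elements of $[m]^s$. Designate $sm$ of the units as hubs, arranged in $s$ blocks of $m$. Unit $(i_1,\dots,i_s)$ is influenced by hub $i_b$ of block $b$, for each $b$. One may think of customers who each use one of $m$ providers for each of $s$ services. This network is $m$-spread, and $(D+1)/n=1-(1-1/m)^s$.

Let $W_i$ be the likelihood ratio of $\PP_q$ to $\PP_p$ on $\Gamma_i$. We compare with the inverse-probability estimator $n^{-1}\sum_iW_iY_i$, which is the estimator of \cite{le} for this model. We also compare with its truncations, which replace $W_i$ by any value in $[0,W_i]$, and with the self-normalized estimator $\sum_iW_iY_i/\sum_iW_i$. The last corresponds to the posterior resampling used in \cite{mnsz} to prove the spread lemma.

\begin{proposition}[Separation from likelihood-ratio weighting]\label{prop:example}
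Fix $0<p<q<1$ and $M=1$. For all $m\ge2$ and $s\ge1$,
\[
q^2(1-p)/m\le R(p,q)\le3K/m.
\]
If $m\to\infty$ and $s=s(m)$ grows sufficiently fast, then $(D+1)/n\to1$ and:
\begin{enumerate}
\item[(a)] there are binary outcomes with $\EAO(q)\to1$ for which the inverse-probability estimator, all its truncations, and the self-normalized estimator converge to $0$ in probability;
\item[(b)] for the boundary target that treats everyone, $R(p,1)\to1$.
\end{enumerate}
\end{proposition}

\interp Almost all pairs of influence sets overlap, so \eqref{eq:le} does not vanish even for bounded $B$. Part (a) shows that a sharper analysis of the usual estimators could not repair this. The weights of Theorem~\ref{thm:main} nevertheless attain the minimax rate $1/m$, so the order $1/\kappa$ in \eqref{eq:spreadvar} cannot be improved. Part (b) is the coupon-collector obstruction familiar from threshold problems. It shows that Theorem~\ref{thm:iff} needs the target to be interior.

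\section{Discussion}\label{sec:discussion}

The spectral weights of \cite{le} have minimum norm one unit at a time. The precision of an average also depends on how its weights move together. Proposition~\ref{prop:example} shows that coordinating them across units can turn an inconsistent procedure into a rate-optimal one. Under complete local interference, spread determines when transport between all interior policies is possible.

Three limitations remain. First, the weights solve a flow problem whose size is in general exponential, and we do not give an efficient algorithm. Second, for a single fixed pair of policies on a network that is not sparse, \eqref{eq:upper} and \eqref{eq:lower} involve different spread levels and need not match. Third, the necessity statements concern unrestricted local interactions. Low-degree models can be estimable on networks that are not spread, and we do not characterize when.

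\appendix

\section{Proofs}\label{app:proofs}

For a subset $E$ of a product space and $U\subseteq[n]$, write $E|_U\triangleq\{\bz_U:\bz\in E\}$. We abbreviate $\PP_{\bpi'}(\bZ_U\in E|_U)$ to $\PP_{\bpi'}(E|_U)$. For nonempty $E$, this equals $1$ when $U=\emptyset$.

\subsection*{Proof of Proposition \ref{prop:selection}}
\begin{proof}
Build a flow network as follows. Join a source to each $\bz\in\{0,1\}^n$ with capacity $\PP_\bpi(\bz)$. Join $\bz$ to each pair $(a,\bz_{U_a})$ with infinite capacity. Join each pair $(a,u)$ to a sink with capacity $\nu(a)\PP_{\bpi'}(\bZ_{U_a}=u)$.

The source capacities sum to one, as do the sink capacities. A flow of value one is therefore a joint law of $(\bZ,A)$ with $\bZ\sim\PP_\bpi$ that satisfies \eqref{eq:exact}. The conditional law of $A$ given $\bZ$ is then an exact rule. By the max-flow min-cut theorem, such a flow exists if
\begin{equation}\label{eq:hall}
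\PP_\bpi(E)\le\sum_a\nu(a)\,\PP_{\bpi'}(E|_{U_a})\qquad\text{for every nonempty }E\subseteq\{0,1\}^n.
\end{equation}

Fix $E$, take $\gamma$ from Lemma~\ref{lem:projection}, and put $h(a)\triangleq\sum_{V\subseteq U_a}\gamma(V)K_V$. The lemma gives $h(a)>0$ and $\PP_{\bpi'}(E|_{U_a})\ge\PP_\bpi(E)/h(a)$. By \eqref{eq:oddsspread},
\[
\sum_a\nu(a)h(a)=\sum_V\gamma(V)K_V\,\nu\{a:V\subseteq U_a\}\le1.
\]
Jensen's inequality gives $\sum_a\nu(a)/h(a)\ge1$, which proves \eqref{eq:hall}.

For the converse, fix $V$ and $v\in\{0,1\}^V$. By \eqref{eq:exact},
\[
\nu\{a:V\subseteq U_a\}\,\PP_{\bpi'}(\bZ_V=v)=\PP(V\subseteq U_A,\ \bZ_V=v)\le\PP_\bpi(\bZ_V=v).
\]
Choosing each $v_j$ to maximize the likelihood ratio gives the claim.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\bZ'\sim\PP_{\bpi'}$ and $G\triangleq n^{-1}\sum_i\theta_i(\bZ')$, so that $\EE G=\theta$. We first prove two standard bounds for $G$.

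Let $c_i(V)$ be the coefficients of $\theta_i$ in the orthonormal $\bpi'$-biased Fourier basis \cite[Ch.~8]{odonnell}. They vanish unless $V\subseteq\Gamma_i$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drop}
\Var(G)=\sum_{V\ne\emptyset}\Bigl(\frac1n\sum_ic_i(V)\Bigr)^2
\le\sum_{V\ne\emptyset}\rho(V)\,\frac1n\sum_ic_i(V)^2\le\lambda B'.
\end{equation}

Finner's inequality \cite{finner} states that $\EE\prod_ig_i\le\prod_i(\EE g_i^r)^{1/r}$ for nonnegative functions $g_i$ of independent variables, provided each variable enters at most $r\ge1$ of the functions. Suppose $|\theta_i|\le M$ and $\lambda>0$. Take $r=n\lambda$ and $g_i=\exp\{t(\theta_i(\bZ')-\EE\theta_i(\bZ'))/n\}$ for real $t$. Hoeffding's lemma gives $\EE g_i^r\le e^{t^2\lambda^2M^2/2}$, and hence
\begin{equation}\label{eq:mgf}
\EE e^{t(G-\theta)}\le e^{t^2M^2\lambda/2}.
\end{equation}
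This also holds if $\lambda=0$, since $G$ is then constant. When $\bpi'=\bpi$, \eqref{eq:drop}, \eqref{eq:mgf}, and Chernoff's bound prove the last assertion of the theorem.

For the general case, apply Proposition~\ref{prop:selection} with $\mathcal A=[n]^k$, with $\nu$ uniform, and with $U_a=\Gamma_{a_1}\cup\dots\cup\Gamma_{a_k}$. Its hypothesis is \eqref{eq:admissible}. Let $A=(A_1,\dots,A_k)$ be the selected index, and define
\[
T\triangleq\frac1k\sum_{l=1}^k\theta_{A_l}(\bZ),\qquad
\omega_i(\bz)\triangleq\frac1k\sum_{l=1}^k\PP(A_l=i\mid\bZ=\bz).
\]
These weights are nonnegative, sum to one, and do not depend on the $\theta_i$. Also $\widehat\theta=\EE[T\mid\bZ]$.

The variable $T$ is a function of $(A,\bZ_{U_A})$. By \eqref{eq:exact}, it has the same law as $T'\triangleq k^{-1}\sum_l\theta_{I_l}(\bZ')$, where the $I_l$ are independent, uniform, and independent of $\bZ'$. Given $\bZ'$, the variable $T'$ is an average of $k$ independent terms with mean $G$ and second moment $n^{-1}\sum_i\theta_i(\bZ')^2$. Thus $\EE\widehat\theta=\theta$, and
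\[
\Var(\widehat\theta\,)\le\Var(T')=\EE\Var(T'\mid\bZ')+\Var(G)\le B'/k+\lambda B'.
\]
In the bounded case, conditional Jensen, Hoeffding's lemma given $\bZ'$, and \eqref{eq:mgf} yield
\[
\EE e^{t(\widehat\theta-\theta)}\le\EE e^{t(T'-\theta)}\le e^{t^2M^2/(2k)}\,\EE e^{t(G-\theta)}\le e^{t^2M^2(1/k+\lambda)/2}.
\]
Chernoff's bound gives \eqref{eq:tail}.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:spread}}
\begin{proof}
We may assume $s\ge1$. Fix a nonempty $V$, and consider the event in \eqref{eq:admissible}.

For the first claim, let $t\triangleq\lceil|V|/s\rceil$. Fewer than $t$ influence sets cannot cover $V$. So on this event there are distinct $l_1,\dots,l_t\in[k]$ such that, for each $h\le t$, the set $\Gamma_{I_{l_h}}$ contains the smallest element of $V\setminus\bigcup_{g<h}\Gamma_{I_{l_g}}$. For fixed distinct indices, successive conditioning bounds the probability of this by $\lambda^t$. The event therefore has probability at most $(k\lambda)^t\le K^{-st}\le1/K_V$.

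For the second claim, on the event there is a map $\sigma:V\to[k]$ with $j\in\Gamma_{I_{\sigma(j)}}$ for all $j\in V$. For fixed $\sigma$, this has probability $\prod_l\rho(\sigma^{-1}(l))\le\kappa^{-|V|}$. Summing over $\sigma$ gives the bound $(k/\kappa)^{|V|}\le1/K_V$.

Finally, if $\kappa\ge K$, take $k=\lfloor\kappa/K\rfloor\ge\kappa/(2K)$ and use $\lambda\le1/\kappa$ in \eqref{eq:main}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:iff}}
\begin{proof}
\emph{Upper bound.} If $\kappa<K$, the estimator $0$ proves \eqref{eq:upper}. Otherwise, discard $n\eta(\kappa)$ units as in the definition of $\eta$. Set $\theta_i=0$ for discarded units and $\theta_i=y_i$ for the rest. Apply Corollary~\ref{cor:spread} to the resulting $\kappa$-spread network. The estimator has variance at most $3KM^2/\kappa$, and its absolute bias for $\EAO(\bpi')$ is at most $M\eta(\kappa)$.

\emph{Lower bound.} After exchanging the treatment labels if necessary, assume $p<q$. Put $\kappa_0\triangleq e^{\KL(q\|p)}>1$. Start with all units. While some nonempty $V$ is contained in the influence sets of more than $n\kappa_0^{-|V|}$ remaining units, record $V$, remove those units, and set $V_i=V$ for each of them. The process terminates, since each step removes a unit. Let $\mathcal V$ be the recorded family and $u$ the fraction of units removed. By the stopping rule and the size of each removal,
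\[
u\ge\eta(\kappa_0),\qquad\sum_{V\in\mathcal V}\kappa_0^{-|V|}\le u\le1.
\]

Let $E_V$ be the event $\sum_{j\in V}Z_j\ge q|V|$. Chernoff's bound gives $\PP_p(E_V)\le\kappa_0^{-|V|}$. The complements of these events are decreasing, and decreasing events are positively correlated under a product measure \cite{harris}. Hence
\[
\PP_p(\text{no }E_V,\ V\in\mathcal V,\text{ occurs})\ge\prod_{V\in\mathcal V}\bigl(1-\kappa_0^{-|V|}\bigr)\ge(1-1/\kappa_0)^{\kappa_0}.
\]
The last step uses $\log(1-x)\ge\kappa_0x\log(1-1/\kappa_0)$ for $0\le x\le1/\kappa_0$, which follows from concavity.

Under the target policy, $\PP_q(E_V)\ge b\triangleq\inf_{v\ge1}\PP(\operatorname{Bin}(v,q)\ge qv)$. We have $b>0$, because each term is positive and the terms tend to $1/2$.

Consider the two outcome schedules $y_i^\pm=\pm M\mathbf 1_{E_{V_i}}$ for removed units and $y_i^\pm=0$ for the others. Both are allowed, since $V_i\subseteq\Gamma_i$. Their targets are $\pm\mu$ with $\mu\ge Mbu$. When no $E_V$ occurs, the two schedules produce the same data. Since $(x-\mu)^2+(x+\mu)^2\ge2\mu^2$ for all $x$, the average of the two risks of any estimator is at least $(1-1/\kappa_0)^{\kappa_0}\mu^2$. This proves \eqref{eq:lower} with $C_{pq}=b^2(1-1/\kappa_0)^{\kappa_0}$.

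\emph{Equivalence.} Policies in $[\epsilon,1-\epsilon]^n$ have $K\le\epsilon^{-2}$. So (i) implies (ii), by letting $n\to\infty$ and then $\kappa\to\infty$ in \eqref{eq:upper}. Clearly (ii) implies (iii). Finally, $e^{\KL(1/2\|p)}=(4p(1-p))^{-1/2}\to\infty$ as $p\to0$. Thus (iii) implies (i), by \eqref{eq:lower} and the monotonicity of $\eta_n$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:kl}}
\begin{proof}
Necessity follows from \eqref{eq:lower}. For sufficiency, discard $n\eta_n(\kappa)$ units to obtain a $\kappa$-spread network, and let $S$ be the set of retained units. Taking $V=\Gamma_i$ in the spread condition shows that $|\Gamma_i|\le\log n/\log\kappa$ for $i\in S$.

Put $\beta_0\triangleq\KL(q\|p)/\log\kappa<1$, and fix $\beta\in(\beta_0,1)$. With $W_i$ the likelihood ratio of $\PP_q$ to $\PP_p$ on $\Gamma_i$, define
\[
\widehat\mu\triangleq\frac1n\sum_{i\in S}Y_iW_i\mathbf 1\{W_i\le n^\beta\}.
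\]
Since $\EE_pW_i=1$, each summand has second moment at most $M^2n^\beta$. Inequality \eqref{eq:drop}, applied under the design policy, gives $\Var_p(\widehat\mu)\le M^2n^\beta\lambda_n\to0$.

By a change of measure, the absolute bias is at most
\[
M\eta_n(\kappa)+M\max_{i\in S}\PP_q(\log W_i>\beta\log n).
\]
Under $\PP_q$, the variable $\log W_i$ has mean $|\Gamma_i|\KL(q\|p)\le\beta_0\log n$ and variance $|\Gamma_i|q(1-q)(\log K)^2=O(\log n)$. By Chebyshev's inequality, the maximum is $O(1/\log n)$. These bounds are uniform in the outcomes, so $R_n(p,q)\to0$.

Now let all influence sets have size $s_n$. If $s_n\KL(q\|p)\le(1-\delta)\log n$, take $\log\kappa=\KL(q\|p)/(1-\delta/2)$. For large $n$ we have $\lambda_n\le\kappa^{-s_n}$, and so $\eta_n(\kappa)=0$. If $s_n\KL(q\|p)>\log n$, any retained unit $i$ would violate $e^{\KL(q\|p)}$-spread at $V=\Gamma_i$. The defect is then $1$, and \eqref{eq:lower} applies.
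\end{proof}

\subsection*{Proof of Proposition \ref{prop:example}}
\begin{proof}
We have $\rho(V)=m^{-|V|}$ if $V$ consists of hubs from distinct blocks, and $\rho(V)=0$ otherwise. Hence $\eta(m)=0$, and \eqref{eq:upper} gives the upper bound.

For the lower bound, draw independent uniform signs $\xi_1,\dots,\xi_m$. Let the outcome of unit $i$ be $\xi_{i_1}$ times the treatment of its hub in the first block. The target is $qm^{-1}\sum_x\xi_x$. The data reveal exactly the signs of the treated hubs in that block. The expected posterior variance is therefore $q^2(1-p)/m$, which bounds the minimax risk from below.

It suffices to prove the remaining limits for each fixed $m$ as $s\to\infty$, and then choose $s(m)$ diagonally. The limit of $(D+1)/n$ is immediate.

(a) Let $X_b$ be the treated fraction of block $b$, and let $g(x)\triangleq Kx/(1-x+Kx)$. This function is strictly concave and $g(p)=q$. So $q_m\triangleq\EE_p[g(X_1)]<q$. Let $y_i$ indicate that the treated fraction of $\Gamma_i$ is at least $(q+q_m)/2$. By the law of large numbers, $\EAO(q)\to1$.

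The inverse-probability estimator and all its truncations lie between $0$ and
\[
\frac1n\sum_iW_i=\prod_{b=1}^s\left(\frac qpX_b+\frac{1-q}{1-p}(1-X_b)\right).
\]
The factors are independent, identically distributed, positive, and nonconstant, with mean one. Their logarithms have negative mean, so the product tends to $0$ in probability.

The self-normalized estimator equals $\EE[Y_J\mid\bZ]$, where $J$ is drawn with probability proportional to $W_J$. Given $\bZ$, this draw selects hubs independently across blocks, and the hub from block $b$ is treated with probability $g(X_b)$. Unconditionally, the number of treated hubs in $\Gamma_J$ is thus $\operatorname{Bin}(s,q_m)$. Hence $\EE Y_J\to0$, and Markov's inequality finishes (a).

(b) The schedules $y_i^\pm=\pm\prod_{j\in\Gamma_i}z_j$ have $\EAO(1)=\pm1$. They produce the same data whenever some block has no treated hub. The two-point argument used for \eqref{eq:lower} gives $R(p,1)\ge1-(1-(1-p)^m)^s\to1$. The estimator $0$ gives $R(p,1)\le1$.
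\end{proof}

\section{A projection inequality for two product policies}\label{app:projection}

\begin{lemma}[Projection inequality]\label{lem:projection}
Let $\bpi,\bpi'\in(0,1)^n$. For every nonempty $E\subseteq\{0,1\}^n$ there is a probability distribution $\gamma$ on the subsets of $[n]$ such that
\begin{equation}\label{eq:projection}
\PP_\bpi(E)\le\PP_{\bpi'}(E|_U)\sum_{V\subseteq U}\gamma(V)K_V\qquad\text{for every }U\subseteq[n].
\end{equation}
\end{lemma}

For decreasing $E$ and homogeneous $p<q$, this is the kind of estimate that underlies \cite{fw,pt}, with $\gamma$ the normalized Fourier spectrum of $\mathbf 1_E$. We need it for arbitrary $E$. Compression makes a set decreasing, but it controls only the cardinalities of projections. We therefore first pass to an alphabet on which the target policy is uniform.

\begin{proof}
We may assume that $\bpi'$ is rational. Indeed, both sides of \eqref{eq:projection} are continuous in $(\bpi',\gamma)$, and $\gamma$ ranges over a compact simplex. The general case follows by taking a subsequential limit.

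\emph{Step 1: making the target uniform.} Choose $N$ such that every $N\pi_j'$ is an integer. Let $\phi_j:[N]\to\{0,1\}$ take the value $1$ at exactly $N\pi_j'$ points. Define a distribution $P_j$ on $[N]$ by
\[
NP_j(x)=\begin{cases}\pi_j/\pi_j'&\text{if }\phi_j(x)=1,\\(1-\pi_j)/(1-\pi_j')&\text{if }\phi_j(x)=0.\end{cases}
\]
Relabel the points so that $P_j$ is nonincreasing. Let $P\triangleq\bigotimes_jP_j$, and let $Q$ denote the uniform distribution on $[N]^U$ for any $U$.

The coordinatewise map $\phi$ sends $P$ to $\PP_\bpi$ and $Q$ to $\PP_{\bpi'}$. Each $\phi_j$ is onto, so the set $E^*\triangleq\phi^{-1}(E)$ satisfies $P(E^*)=\PP_\bpi(E)$ and $Q(E^*|_U)=\PP_{\bpi'}(E|_U)$.

The largest value of $NP_j$ is $K_j$ times its smallest value $d_j$. For $l\in[N]$, put $F\triangleq P_j([l])$ and $t\triangleq l/N$. Then $F\le K_jd_jt$ and $1-F\ge d_j(1-t)$. It follows that $F(1-t)\le K_jt(1-F)$, or equivalently
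\begin{equation}\label{eq:odds}
\frac{F}{F+K_j(1-F)}\le\frac lN.
\end{equation}

\emph{Step 2: compression.} Fix $j$. On each line of $[N]^n$ in direction $j$, replace the points of the set by the initial segment of the same size. This does not decrease the $P$-measure of the set, since $P_j$ is nonincreasing.

It also does not increase the size of any projection. If $j\notin U$, the projection onto $U$ is unchanged. If $j\in U$, each fiber of that projection in direction $j$ is a union of fibers of the set. After compression, its size is the largest size among those fibers, which is at most the size of their original union.

A compression that changes the set strictly reduces the sum of the coordinates of its points. Starting from $E^*$ and repeating, we therefore reach a set $H$ that is fixed by all compressions. It is a down-set, meaning that $x\in H$ and $x'\le x$ coordinatewise imply $x'\in H$. It satisfies
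\begin{equation}\label{eq:compress}
P(H)\ge\PP_\bpi(E)>0,\qquad Q(H|_U)\le\PP_{\bpi'}(E|_U)\quad\text{for all }U.
\end{equation}

\emph{Step 3: a triangular basis in one coordinate.} On real functions on $[N]$, define the inner product
\[
\langle f,g\rangle_j\triangleq\EE_{P_j}[f]\,\EE_{P_j}[g]+K_j\operatorname{Cov}_{P_j}(f,g).
\]
Apply Gram--Schmidt to $\mathbf 1_{\{1\}},\dots,\mathbf 1_{\{N\}}$. This gives an orthonormal basis $e_{j,1},\dots,e_{j,N}$ whose first $l$ members span the functions supported on $[l]$. Put
\[
\alpha_j(x)\triangleq(\EE_{P_j}e_{j,x})^2=\langle1,e_{j,x}\rangle_j^2.
\]
Since $\langle1,1\rangle_j=1$, this is a probability distribution on $[N]$.

If $g$ is supported on $[l]$, Cauchy--Schwarz gives $(\EE_{P_j}g)^2\le F\,\EE_{P_j}[g^2]$, with $F=P_j([l])$. Hence $\Var_{P_j}(g)\ge(\EE_{P_j}g)^2(1-F)/F$. Now $\alpha_j([l])$ is the squared norm of the projection of $1$ onto the functions supported on $[l]$. By \eqref{eq:odds},
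\[
\alpha_j([l])=\max_{\substack{g\ne0\\ \operatorname{supp}g\subseteq[l]}}\frac{(\EE_{P_j}g)^2}{\langle g,g\rangle_j}
\le\frac{F}{F+K_j(1-F)}\le\frac lN.
\]
So $\alpha_j$ stochastically dominates the uniform distribution. Coupling the coordinates independently by their quantiles shows that every down-set $J\subseteq[N]^U$ satisfies
\begin{equation}\label{eq:domination}
\sum_{x\in J}\prod_{j\in U}\alpha_j(x_j)\le Q(J).
\end{equation}

\emph{Step 4: tensorization.} Equip the functions on $[N]^U$ with the tensor product $\langle\cdot,\cdot\rangle_U$ of these inner products. The functions $e_x\triangleq\bigotimes_{j\in U}e_{j,x_j}$ are orthonormal, and $e_x$ is supported on $\{x':x'\le x\}$.

If $J$ is a down-set, the $|J|$ functions $e_x$ with $x\in J$ are thus supported on $J$. By counting dimensions, they form a basis of the functions supported on $J$. For such a function $g=\sum_{x\in J}c_xe_x$, Cauchy--Schwarz and \eqref{eq:domination} give
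\begin{equation}\label{eq:support}
(\EE_Pg)^2\le\Bigl(\sum_{x\in J}c_x^2\Bigr)\Bigl(\sum_{x\in J}\prod_{j\in U}\alpha_j(x_j)\Bigr)\le\langle g,g\rangle_U\,Q(J).
\end{equation}

\emph{Step 5: the distribution $\gamma$.} Let $\Pi_j$ be the operator that averages over coordinate $j$ under $P_j$. Let $f\triangleq\mathbf 1_H$, and define its Hoeffding components and their normalized masses by
\[
f^{=V}\triangleq\prod_{j\in V}(\mathrm{Id}-\Pi_j)\prod_{j\notin V}\Pi_j\,f,\qquad
\gamma(V)\triangleq\frac{\EE_P[(f^{=V})^2]}{P(H)}.
\]
The components are orthogonal in $L^2(P)$ and sum to $f$. Since $\EE_P[f^2]=P(H)$, $\gamma$ is a probability distribution. It does not depend on $U$.

Fix $U$, and let $g\triangleq\prod_{j\notin U}\Pi_jf$, viewed as a function on $[N]^U$. It has mean $P(H)$ and is supported on the down-set $H|_U$. The inner product $\langle\cdot,\cdot\rangle_j$ is represented in $L^2(P_j)$ by the operator $\Pi_j+K_j(\mathrm{Id}-\Pi_j)$. Expanding the product of these operators over $j\in U$ gives
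\[
\langle g,g\rangle_U=\sum_{V\subseteq U}K_V\,\EE_P[(f^{=V})^2]=P(H)\sum_{V\subseteq U}\gamma(V)K_V.
\]
Inequality \eqref{eq:support} with $J=H|_U$ now yields
\[
P(H)\le Q(H|_U)\sum_{V\subseteq U}\gamma(V)K_V.
\]
Together with \eqref{eq:compress}, this proves \eqref{eq:projection}.
\end{proof}

\end{document}
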